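\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{float}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ErrI}{\mathrm{Error}_{I}}
\newcommand{\ErrII}{\mathrm{Error}_{II}}
\newcommand{\ErrM}{\mathrm{Error}_{II}^{\mathrm{MLR}}}

\title{Short Proofs for Black-Box Auditing of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Ma (2025) showed that, with no assumption on the output distributions, the type I and type II errors of every black-box auditor of $f$-differential privacy sum to at least one. This paper proves their theorem in a few lines. Consider an algorithm that outputs a random number whose $m$-th binary digit reveals its input. It offers no privacy. Yet, because distinct digits are independent, every auditor accepts it in the limit $m\to\infty$ exactly as often as it accepts pure noise. The proof needs no prior on the alternatives, no collision count and no total variation bound. We also derive both finite-sample guarantees for Shi and Ma's auditor from Hoeffding's inequality at a deterministic threshold. This improves their type II bound by a factor of $2n$. Finally, we correct one clause of their statement on rates.
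\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what the output of an algorithm can reveal about one person's data \citep{DMNS}. The guarantee is proved for a mathematical description of the algorithm, and a deployed program may depart from that description. An audit checks the program itself.

Often the auditor can only run the program and look at its outputs. \citet{SM} formulated this black-box task as a hypothesis test and found a sharp asymmetry. False accusations can be kept rare with no assumptions, and their auditor CIPA achieves this. But no auditor that rarely accuses falsely can be relied on to detect a violation, however gross. Detection becomes possible under a monotone likelihood ratio (MLR) assumption.

The impossibility result, their Theorem~2, is the central theorem of that picture and is our main subject. We give a simpler proof of it at full strength. We also give short proofs of the two error bounds that accompany it. Our Theorems~\ref{thm:I}--\ref{thm:II} are numbered as in their paper, and no result of that paper is used.

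\paragraph{Main contributions.}
\begin{itemize}
\item We prove the impossibility theorem by conditioning on one binary digit and expanding one square (Theorem~\ref{thm:imp}, Appendix~\ref{app:imp}). The alternatives form a single explicit sequence. It does not depend on the auditor, the sample size or the privacy curves.
\item We prove the type I and type II bounds for CIPA by one argument, which compares two binomial counts with their means (Theorems~\ref{thm:I} and~\ref{thm:II}). The prefactor of the type II bound falls from $4n$ to $2$.
\item Shi and Ma state an exponential rate for the type II error when either of two curves $f,g$ is Lipschitz. We prove it for $f$. For $g$ we show that it is false as stated and prove a corrected version.
\end{itemize}

\subsection{Related work}

Limits on black-box verification of $(\varepsilon,\delta)$-DP were established by \citet{GM}. The $f$-DP framework is due to \citet{DRS}. Auditors for it include those of \citet{Askin}, \citet{Kutta} and \citet{Koskela}.

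The earlier proofs of the impossibility theorem that we know have three steps. One draws an alternative at random, shows that the resulting mixture of sample laws is close to a null law, and then extracts one bad alternative by averaging. \citet{SM} choose $m$ of $m^2$ intervals and compute the density of the mixture when no two observations share an interval. \citet[Theorem~4.1]{SWM} average over subsets of a shattered set, which extends the theorem to classes of infinite VC dimension. The shortest version we know uses the resampling device of distribution-free inference \citep{Barber,ABB}. It takes the empirical law of a large auxiliary sample as the alternative and compares sampling with and without replacement; its alternatives are discrete. For the total variation distance, \citet[Theorem~1.1]{HB} prove that distribution-free upper confidence bounds are trivial. \citet{Inouzhe} shows that they remain trivial for densities bounded by $2$, using a random partition and a collision bound. Our proof replaces all three steps by the orthogonality of independent centered variables, and its alternatives also have densities bounded by $2$.

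The ideas behind our proof are classical. That testability is governed by setwise convergence of sample laws goes back to \citet{LS}; see \citet{Ermakov} for later developments. Our alternatives have the Rademacher densities, the textbook example of weak convergence without strong convergence. The $L^2$ argument that a sequence of independent events is asymptotically independent of any fixed event belongs to the theory of mixing of \citet{Renyi}. Information is hidden in remote binary digits in the hardness proof of \citet{SP} for conditional independence testing, and \citet{Mironov} showed that low-order bits leak in real DP implementations. Our contribution is to observe that conditioning all observations on one digit gives both an i.i.d.\ sample from an alternative and, as the digit varies, independent events. The theorem needs nothing more.

On the positive side, \citet{SM} use training-conditional coverage from conformal prediction. \citet[Theorem~3.1]{SWM} analyze a closely related test through the Dvoretzky--Kiefer--Wolfowitz inequality with the sharp constant of \citet{Massart}. We use neither result. We only need the standard translation of an event about a sample quantile into a binomial tail \citep[Section~2.3]{Serfling}.

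\section{Background and Problem Formulation}

We recall the definitions of \citet{DRS} and \citet{SM}. All distributions are Borel probability measures on $\R$.

\subsection{\texorpdfstring{$f$}{f}-Differential Privacy}

\begin{definition}[Trade-off function]
For distributions $P,P'$ and $x\in[0,1]$, let
\[
T(P,P')(x)=\inf\bigl\{\E_{P'}[1-\phi]\;:\;\phi\colon\R\to[0,1]\text{ measurable},\ \E_P[\phi]\leqslant x\bigr\}.
\]
A function of the form $T(P,P')$ is called a trade-off function.
\end{definition}

A function $f\colon[0,1]\to[0,1]$ is a trade-off function if and only if it is convex, continuous and non-increasing, with $f(x)\leqslant1-x$ \citep[Proposition~2.2 of the arXiv version]{DRS}. The largest one is $T(P,P)(x)=1-x$. We extend trade-off functions by zero to $x>1$.

An algorithm $\mathcal A$ is $f$-DP if $T(\mathcal A(D),\mathcal A(D'))\geqslant f$ for all neighboring datasets $D,D'$.

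\subsection{Black-Box Auditing at One Pair of Datasets}

Fix $D,D'$ and write $P=\mathcal A(D)$ and $P'=\mathcal A(D')$. The auditor observes independent outputs $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim P'$. It must accept or reject the claim that $T(P,P')\geqslant f$.

\begin{definition}[Auditor and its errors]
An auditor is a measurable map $\pi\colon\R^n\times\R^n\to[0,1]$, whose value is the probability of accepting the claim. Write $a_\pi(P,P')=\E_{P^n\otimes P'^n}[\pi]$. For $g\colon[0,1]\to[0,1]$, set
\[
\ErrI(\pi,g)=\sup_{T(P,P')\geqslant g}\bigl(1-a_\pi(P,P')\bigr),
\qquad
\ErrII(\pi,g)=\sup_{T(P,P')\ngeqslant g}a_\pi(P,P').
\]
\end{definition}

The auditors of \citet{SM} are those with values in $\{0,1\}$. Throughout, the supremum of the empty set is $0$ and $z_+=\max\{z,0\}$.

\section{The Two Errors of a Black-Box Auditor}

Algorithm~\ref{alg} is CIPA in a symmetric notation. The event $R_k$ is Shi and Ma's condition on $l$ at index $k$, and $R_k^*$ is their condition on $l^*$ at index $n+1-k$. Negating all observations exchanges $R_k$ with $R_k^*$ and does not change $T(P,P')$.

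\begin{algorithm}[ht]
\caption{The auditor CIPA of \citet{SM}}\label{alg}
\begin{enumerate}
\item \textbf{Input:} a level $\alpha\in(0,1)$, a trade-off function $f$, and the two samples.
\item \textbf{Set} $\varepsilon=\sqrt{\ln(4n/\alpha)/(2n)}$ and, for $1\leqslant k\leqslant n$,
\[
x_k=\frac{k}{n+1}+\varepsilon,\qquad \tau_k=(n+1)\bigl(1-f(x_k)+\varepsilon\bigr).
\]
\item \textbf{Sort} the first sample as $X_{(1)}\leqslant\dots\leqslant X_{(n)}$.
\item \textbf{Reject} if, for some $k$, one of the following holds, and \textbf{accept} otherwise:
\[
R_k:\ \#\{j:Y_j<X_{(k)}\}>\tau_k,
\qquad
R_k^*:\ \#\{j:Y_j>X_{(n+1-k)}\}>\tau_k.
\]
\end{enumerate}
\end{algorithm}

To analyze $R_k$, we compare the random threshold $X_{(k)}$ with a quantile $t$ of $P$. One binomial count decides on which side of $t$ it falls, and a second counts the $Y_j$ below $t$.

\begin{theorem}[Shi and Ma]\label{thm:I}
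For every $n\geqslant1$, $\alpha\in(0,1)$ and trade-off function $f$, the auditor $\pi$ of Algorithm~\ref{alg} satisfies $\ErrI(\pi,f)\leqslant\alpha$.
\end{theorem}

\noindent The proof, in Appendix~\ref{app:I}, allows atoms and ties.

\subsection{No Auditor Has Power in the Distribution-Free Setting}

We now turn to the main theorem. All the alternatives it needs appear in the following example.

\begin{example}[A leak in one digit]\label{ex:digit}
Let $U$ be the uniform distribution on $[0,1)$, and let $b_m(x)=\lfloor2^mx\rfloor\bmod2$ be the $m$-th binary digit of $x$. Under $U$, the digits $b_1,b_2,\dots$ are independent fair bits. Define
\[
P_m=U(\,\cdot\mid b_m=0),\qquad P'_m=U(\,\cdot\mid b_m=1).
\]
These are the output laws of the algorithm that draws a uniform number and overwrites its $m$-th digit with $0$ on input $D$ and with $1$ on input $D'$. Both have densities bounded by $2$.
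\end{example}

An attacker who knows $m$ recovers the input from one output. An auditor has to guard against every $m$ at once. To tell $(P_m,P'_m)$ from $(U,U)$, its decision must be correlated with the $m$-th digits of the data. A bounded random variable cannot stay correlated with infinitely many independent ones.

\begin{theorem}[Shi and Ma]\label{thm:imp}
Let $f$ be a trade-off function, and let $g\colon[0,1]\to[0,1]$ satisfy $g(0)>0$. For every $n\geqslant1$ and every auditor $\pi$,
\[
\ErrII(\pi,g)\geqslant1-\ErrI(\pi,f).
\]
\end{theorem}

\noindent Appendix~\ref{app:imp} contains the proof. It shows that every auditor satisfies
\begin{equation}\label{eq:limit}
\lim_{m\to\infty}a_\pi(P_m,P'_m)=a_\pi(U,U).
\end{equation}

\subsection{Power under the MLR Assumption}

The likelihood ratios in Example~\ref{ex:digit} oscillate faster and faster. The next assumption rules this out.

\begin{assumption}[Monotone likelihood ratio]\label{as:mlr}
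The distributions $P,P'$ have Lebesgue densities $p,p'$, and the ratio $p'/p$, with values in $[0,\infty]$, is monotone on $\{p+p'>0\}$.
\end{assumption}

We write $\ErrM$ for the type II error with the supremum restricted to such pairs.

\begin{theorem}[Shi and Ma, sharpened and corrected]\label{thm:II}
Let $\pi$ be the auditor of Algorithm~\ref{alg}, and put $\eta=\varepsilon+1/(n+1)$. Let $g$ be a trade-off function with $g<f$ on $[0,1)$, let $r\in(0,1)$, and put $g_r=g\one_{[0,r]}$. Let $\delta_r$ be the supremum of all $\delta\geqslant0$ such that
\begin{equation}\label{eq:adm}
g_r\Bigl(\bigl(\tfrac{k-1}{n+1}-\delta\bigr)_+\Bigr)\leqslant\bigl(f(x_k)-\eta-\delta\bigr)_+
\qquad\text{for all }1\leqslant k\leqslant n.
\end{equation}
\begin{enumerate}
\item[(a)] For every $n\geqslant1$, we have $\ErrM(\pi,g_r)\leqslant\min\{2e^{-2n\delta_r^2},1\}$.
\item[(b)] There is $s>0$, independent of $n$, with $\delta_r\geqslant s-\eta$. Hence $\ErrM(\pi,g_r)\leqslant2e^{-ns^2}$ for all large $n$.
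\item[(c)] Suppose $f-g\geqslant\gamma>0$ on $[0,r]$. If $f$ is $L$-Lipschitz, one may take $s=\gamma/(L+1)$ in (b). The same $s$ works if $g$ is $L$-Lipschitz and $f-g\geqslant\gamma$ on the longer interval $[0,r+s]$.
\end{enumerate}
\end{theorem}

\noindent We prove this in Appendix~\ref{app:II}.

\citet{SM} have $4n$ in place of $2$ in (a). They state the rate $O(ne^{-n\gamma^2/(L+1)^2})$ for Lipschitz $g$ while assuming the gap $\gamma$ only on $[0,r]$. That hypothesis is too weak, whichever auditor is used.

\begin{example}[The gap on the shorter interval does not suffice]
For $0<\theta<1$, let $Q_\theta$ have density $q_\theta=\theta\one_{[0,1)}+(1-\theta)\one_{[1,2)}$. Any two of these laws satisfy Assumption~\ref{as:mlr}. For $\theta<1/2$, the graph of $T(Q_\theta,Q_{1/2})$ is the broken line through $(0,1)$, $(\theta,1/2)$ and $(1,0)$. Take
\[
r=\frac1{400},\qquad f=T(Q_{2r},Q_{1/2}),\qquad g(x)=\frac{1-x}{2(1-r)}.
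\]
Then $g$ is a $1$-Lipschitz trade-off function, $g<f$ on $[0,1)$, and $\min_{[0,r]}(f-g)=f(r)-g(r)=1/4$. The stated rate would be $O(ne^{-n/64})$.

The pair $(Q_{r/2},Q_{1/2})$ is an alternative, because its trade-off function at $r$ is less than $1/2=g_r(r)$. Also $\int_0^2q_{2r}^2/q_{r/2}=1+9r/(2-r)\leqslant e^{5r}$. For any auditor with $\ErrI(\pi,f)\leqslant\alpha$, the Cauchy--Schwarz inequality therefore gives
\[
(1-\alpha)^2\leqslant a_\pi(Q_{2r},Q_{1/2})^2\leqslant e^{5rn}\,a_\pi(Q_{r/2},Q_{1/2}).
\]
Thus $\ErrM(\pi,g_r)\geqslant(1-\alpha)^2e^{-n/80}$, which is not $O(ne^{-n/64})$.
\end{example}

\section{Lower Confidence Bands for the Trade-Off Function}

\citet[Appendix~E]{SM} also conclude that no useful distribution-free lower band for $T(P,P')$ exists. This can be read off from \eqref{eq:limit}. The form below parallels the result of \citet{Inouzhe} for total variation.

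\begin{corollary}
Let $f^{lower}\colon[0,1]\to[0,1]$ be computed from the two samples, with $\|f^{lower}\|_\infty$ measurable. Suppose that $f^{lower}\leqslant T(P,P')$ with probability at least $1-\alpha$ whenever $P,P'$ have densities bounded by $2$. Then, when $P=P'=U$, we have $f^{lower}\equiv0$ with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
Let $\pi$ be the indicator of $\{f^{lower}\equiv0\}$. Since $T(P_m,P'_m)\equiv0$, we have $a_\pi(P_m,P'_m)\geqslant1-\alpha$ for every $m$. Now apply \eqref{eq:limit}.
\end{proof}

\section{Conclusions and discussions}

The impossibility of distribution-free privacy auditing follows from the independence of binary digits. Both error bounds for CIPA follow from binomial tails at a fixed threshold. We have not revisited the construction of two-sided confidence bands in \citet{SM}.

The mixture proofs keep one advantage, which concerns a question the theorem does not ask. They find a hard alternative among outputs with $O(\log n)$ bits of precision. Our proof shows only that fewer than $4^n/\zeta^2$ digit positions can move the acceptance probability by $\zeta$ or more. For sample complexity bounds at a given finite precision, the collision argument remains the better tool.

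\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{ABB}
Angelopoulos, A.~N., R.~F. Barber, and S.~Bates (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.

\bibitem[Askin et~al.(2025)]{Askin}
Askin, \"O., H.~Dette, M.~Dunsche, T.~Kutta, Y.~Lu, Y.~Wei, and V.~Zikas (2025). General-purpose $f$-DP estimation and auditing in a black-box setting. arXiv:2502.07066.

\bibitem[Barber(2020)]{Barber}
Barber, R.~F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics} 14, 3487--3524.

\bibitem[Dong et~al.(2022)]{DRS}
Dong, J., A.~Roth, and W.~J. Su (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B} 84, 3--37. arXiv:1905.02383.

\bibitem[Dwork et~al.(2006)]{DMNS}
Dwork, C., F.~McSherry, K.~Nissim, and A.~Smith (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, 265--284.

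\bibitem[Ermakov(2014)]{Ermakov}
Ermakov, M. (2014). On consistent hypothesis testing. arXiv:1403.6296.

\bibitem[Gilbert and McMillan(2018)]{GM}
Gilbert, A.~C. and A.~McMillan (2018). Property testing for differential privacy. In \emph{56th Allerton Conference on Communication, Control, and Computing}.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Hore and Barber(2026)]{HB}
Hore, R. and R.~F. Barber (2026). Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

\bibitem[Inouzhe Valdes(2026)]{Inouzhe}
Inouzhe Valdes, H. (2026). Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039.

\bibitem[Koskela(2026)]{Koskela}
Koskela, A. (2026). $f$-Differential privacy auditing without distributional assumptions. arXiv:2612.15603.

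\bibitem[Kutta et~al.(2026)]{Kutta}
Kutta, T., M.~Dunsche, Y.~Wei, and V.~Zikas (2026). Sequential auditing for $f$-differential privacy. arXiv:2602.06518.

\bibitem[Le~Cam and Schwartz(1960)]{LS}
Le~Cam, L. and L.~Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Annals of Mathematical Statistics} 31, 140--150.

\bibitem[Massart(1990)]{Massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

\bibitem[Mironov(2012)]{Mironov}
Mironov, I. (2012). On significance of the least significant bits for differential privacy. In \emph{ACM Conference on Computer and Communications Security}, 650--661.

\bibitem[R\'enyi(1958)]{Renyi}
R\'enyi, A. (1958). On mixing sequences of sets. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 9, 215--228.

\bibitem[Serfling(1980)]{Serfling}
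Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

\bibitem[Shah and Peters(2020)]{SP}
Shah, R.~D. and J.~Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.

\bibitem[Shi and Ma(2025)]{SM}
Shi, K. and C.~Ma (2025). Auditing differential privacy in the black-box setting. arXiv:2503.12045.

\bibitem[Shi et~al.(2026)]{SWM}
Shi, K., Q.~Wang, and C.~Ma (2026). When are trade-off functions testable from finite samples? arXiv:2605.10774.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:I}}\label{app:I}

We use the inequality of \citet{Hoeffding}: if $B$ is binomial with $n$ trials and $z\geqslant0$, then
\begin{equation}\label{eq:hoeff}
\mathbb P(B\geqslant\E B+nz)\leqslant e^{-2nz^2},
\qquad
\mathbb P(B\leqslant\E B-nz)\leqslant e^{-2nz^2}.
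\end{equation}

Assume $T(P,P')\geqslant f$ and fix $k$. If $x_k\geqslant1$, then $\tau_k>n$ and $R_k$ cannot occur. Otherwise choose $t$ with $P((-\infty,t))\leqslant x_k\leqslant P((-\infty,t])$. The test $\one_{(-\infty,t)}$ has level at most $x_k$, so $P'((-\infty,t))\leqslant1-f(x_k)$.

Suppose $R_k$ occurs. According as $X_{(k)}>t$ or $X_{(k)}\leqslant t$, we have
\[
\#\{i:X_i\leqslant t\}\leqslant k-1\leqslant n(x_k-\varepsilon)
\qquad\text{or}\qquad
\#\{j:Y_j<t\}>\tau_k\geqslant n\bigl(1-f(x_k)+\varepsilon\bigr).
\]
By \eqref{eq:hoeff}, each of these events has probability at most $e^{-2n\varepsilon^2}=\alpha/(4n)$. So $\mathbb P(R_k)\leqslant\alpha/(2n)$. Negating the observations gives the same bound for $R_k^*$. Summing over the $2n$ events proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

Take $U$, $b_m$, $P_m$ and $P'_m$ from Example~\ref{ex:digit}. We have $T(U,U)(x)=1-x\geqslant f(x)$. The test $\phi=b_m$ separates $P_m$ from $P'_m$ without error, so $T(P_m,P'_m)\equiv0\ngeqslant g$.

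Draw all $2n$ observations independently from $U$, and let
\[
E_m=\{b_m(X_i)=0\text{ and }b_m(Y_i)=1\text{ for all }i\leqslant n\}.
\]
This event has probability $4^{-n}$. It restricts each observation separately, so the data conditioned on it have law $P_m^n\otimes P_m'^{\,n}$. With $Z_m=4^n\one_{E_m}-1$, this gives
\[
c_m:=a_\pi(P_m,P'_m)-a_\pi(U,U)=\E[\pi Z_m].
\]
The $Z_m$ have mean $0$ and variance $v=4^n-1$. They are independent, since they depend on different digits. Expanding a square, as in Bessel's inequality, we get for every $M$
\[
0\leqslant\E\Bigl[\Bigl(\pi-\frac1v\sum_{m\leqslant M}c_mZ_m\Bigr)^2\Bigr]=\E[\pi^2]-\frac1v\sum_{m\leqslant M}c_m^2 .
\]
Hence $\sum_mc_m^2\leqslant v$ and $c_m\to0$, which is \eqref{eq:limit}. Therefore
\[
\ErrII(\pi,g)\geqslant\lim_{m\to\infty}a_\pi(P_m,P'_m)=a_\pi(U,U)\geqslant1-\ErrI(\pi,f).\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:II}}\label{app:II}

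\paragraph{Part (a).}
It suffices to prove the bound $2e^{-2n\delta^2}$ for each $\delta>0$ that satisfies \eqref{eq:adm}. Let $(P,P')$ satisfy Assumption~\ref{as:mlr}, write $T=T(P,P')$, and suppose $T(x)<g_r(x)$ for some $x$. Then $x\leqslant r<1$. Since $g$ is continuous and $T$ is non-increasing, we may take $x>0$. After negating the observations if necessary, $p'/p$ is non-increasing.

Choose $t$ with $P((-\infty,t))=x$. The Neyman--Pearson argument shows that $P'([t,\infty))=T(x)$. Indeed, $P$ has mass on both sides of $t$, so there is a finite $c\geqslant0$ with $p'\geqslant cp$ on $(-\infty,t)$ and $p'\leqslant cp$ on $[t,\infty)$. Every test $\phi$ with $\E_P[\phi]\leqslant x$ then satisfies
\[
0\leqslant\int(\one_{(-\infty,t)}-\phi)(p'-cp)\leqslant P'((-\infty,t))-\E_{P'}[\phi].
\]

Let $k$ be the largest index in $\{1,\dots,n\}$ with $\frac{k-1}{n+1}-\delta\leqslant x$. Since $g_r$ is non-increasing and $0\leqslant T(x)<g_r(x)$, condition \eqref{eq:adm} gives
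\[
T(x)+\delta<f(x_k)-\eta .
\]
This excludes $k=n$, because $f(x_n)\leqslant1/(n+1)<\eta$. By maximality, $k/(n+1)>x+\delta$.

Suppose the auditor accepts, so that $R_k$ fails. If $X_{(k)}<t$, then
\[
\#\{i:X_i<t\}\geqslant k\geqslant n(x+\delta).
\]
If $X_{(k)}\geqslant t$, then
\[
\#\{j:Y_j\geqslant t\}\geqslant n-\tau_k=(n+1)\bigl(f(x_k)-\eta\bigr)\geqslant n\bigl(T(x)+\delta\bigr).
\]
The two counts are binomial with means $nx$ and $nT(x)$. By \eqref{eq:hoeff}, $a_\pi(P,P')\leqslant2e^{-2n\delta^2}$.

\paragraph{Parts (b) and (c).}
The function $f-g$ has a positive minimum on $[0,r]$, and $f$ is uniformly continuous. So some $s>0$ satisfies
\begin{equation}\label{eq:shift}
g(u)\leqslant f(u+s)-s\qquad\text{for all }u\in[0,r].
\end{equation}
We claim that $\delta_r\geqslant s-\eta$ for any such $s$. We may assume $\delta:=s-\eta\geqslant0$. Fix $k$ and put $u=(\frac{k-1}{n+1}-\delta)_+$, so that $x_k\leqslant u+s$. If $u>r$, the left side of \eqref{eq:adm} is zero. If $u\leqslant r$, then \eqref{eq:shift} gives $g(u)\leqslant f(x_k)-\eta-\delta$. So \eqref{eq:adm} holds, and the claim follows. Since $\eta\to0$, we have $\delta_r\geqslant s/\sqrt2$ for large $n$, and (a) gives (b).

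For (c), we check \eqref{eq:shift} with $s=\gamma/(L+1)$. In the two cases, respectively,
\[
f(u+s)\geqslant f(u)-Ls\geqslant g(u)+\gamma-Ls,
\qquad
f(u+s)\geqslant g(u+s)+\gamma\geqslant g(u)+\gamma-Ls.
\]
Since $\gamma-Ls=s$, this completes the proof. \qed

\end{document}
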